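\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\Rp}{R^\star_{\rm pool}}
\newcommand{\Rj}{R^\star_{\rm ens}}
\newcommand{\Ri}{R^\star_{\rm ind}}

\title{Sharp Comparisons of Pooling and Ensembling\\ for Ridge Regression with Fixed Effects}
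\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training data come in clusters with different covariate distributions, one can fit ridge regression to the pooled sample or average separate fits. Ramchandran and Mukherjee (2026) showed that optimally tuned pooling wins for two isotropic clusters with random regression coefficients, and left the comparison for fixed coefficients open. We give sharp comparisons that hold for every fixed coefficient vector, any number of clusters and any well-conditioned covariance. If the clusters share a covariance, their means have norm at most $L$, and their proportions are $\pi_1\ge\dots\ge\pi_K$, then the asymptotic excess risk of tuned pooling is at most $2-\pi_K+CL^{2/3}$ times that of the best convex ensemble. Neither the constant $2-\pi_K$ nor the exponent $2/3$ can be improved, and the order $L^{2/3}$ persists under cluster-specific covariances. For mean shifts that are not aligned with the signal, the sharp factor against ensembles of individually tuned learners is $\max_{j<K}(\pi_1+\dots+\pi_{j-1}+2\pi_j)$. Pooling therefore always beats such ensembles if and only if $\pi_j\le\pi_{j+1}+\dots+\pi_K$ for every $j<K$.
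\end{abstract}

\section{Introduction}

Data assembled from several studies, sites or batches rarely share one covariate distribution, even when the outcome depends on the covariates in the same way throughout. The analyst must then decide whether to use the cluster labels. \emph{Pooling} ignores them and trains one learner. \emph{Ensembling} trains a learner on each cluster and takes a convex combination of the predictions \citep{patil2018,guan2019}.

\citet{rm2026} studied this decision for ridge regression in the proportional regime, with clusters that differ in their means. They derived risk formulas for both procedures. For two clusters, identity covariance and random coefficients, they deduced that tuned pooling beats the optimally weighted ensemble of tuned learners (their Corollary 2.6). For fixed coefficients their formulas depend on the joint geometry of the signal and the means, and they left the comparison for future work.

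The two cases differ in kind. If $\E\beta=0$ and $\operatorname{Var}(\beta)=\tau^2\I/p$, it is classical that pooled ridge with penalty $p\sigma^2/\tau^2$ is the best linear estimator on every design, so no ensemble can beat it. For a fixed $\beta$, ridge has no such optimality. We determine how much pooling can then lose, and when it cannot lose at all.

\subsection{Summary of Contributions}

\paragraph{Theoretical results.}
Theorem~\ref{thm:main} compares tuned pooling with an oracle ensemble that chooses all weights and penalties jointly, ridgeless learners included. In the model of \citet{rm2026}, the ratio of excess risks is at most $2-\pi_K+CL^{2/3}$, where $C$ does not depend on the signal or the noise level. A bound of order $1+L^{2/3}$ holds even if the clusters have different, non-commuting covariances. Theorem~\ref{thm:neutral} removes the dependence on $L$ when the shift is not aligned with the signal, and gives the exact worst-case ratio for both joint and individual tuning. Corollary~\ref{cor:iff} characterizes the cluster sizes for which the random-effects conclusion then holds for every fixed signal.

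\paragraph{Extremal examples.}
Two explicit families show that the bounds are sharp for every aspect ratio, noise level and set of cluster proportions. In the first, the covariance is the identity, and discarding all clusters but one improves on tuned pooling by a factor of order $L^{2/3}$. In the second there is no shift, and the ensemble gains by mixing light and heavy penalties.

\subsection{Related Work}

\paragraph{Risk formulas for ridge regression.}
Proportional asymptotics for one population are given by \citet{dobriban2018} and \citet{hastie2022}. Pooled fits on several sources are analyzed by \citet{song2024} and, for commuting covariances, by \citet{wu2026}. \citet{louart2021} gives resolvent equivalents for independent, non-centered observations. Formulas of this kind are our starting point. What is new here is the set of inequalities between their optimized values.

\paragraph{Ensembles of ridge learners.}
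\citet{dobriban2020} compute the efficiency of weighted distributed ridge regression under random effects. \citet{patil2023}, \citet{du2023} and \citet{patildu2023} study i.i.d.\ data and ensembles whose members share a sample size and a penalty; such ensembles at best match tuned ridge. From these papers we take the idea of comparing fits on different sample sizes at the same effective regularization. \citet{koriyama2024} derive risk formulas for heterogeneous ensembles on i.i.d.\ data. We know of no earlier sharp bound on the gain available from unequal penalties or from shifted means.

\paragraph{Instance-wise risk comparisons.}
Our statements have the form of those of \citet{dhillon2013}, who bound the risk of principal component regression by four times that of ridge, and of \citet{ali2019}, who obtain the factor $1.69$ for gradient flow. Those bounds hold coordinate by coordinate in the eigenbasis of one design. Here ridge is the estimator being bounded, and the clusters have no common eigenbasis.

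\section{Main Results}

We first give the model and reduce the tuned risks to deterministic problems. We then compare the learners under arbitrary shifts and under neutral shifts. All proofs are in the appendix.

\subsection{Setup}

There are $K\ge2$ clusters, with $K$ fixed. Cluster $\ell$ has design $\X_\ell\in\mathbb R^{n_\ell\times p}$ and outcomes $Y_\ell$. The index $\ell=0$ denotes the pooled sample, of size $n_0=n=\sum_{\ell\ge1}n_\ell$. For $\ell\ge0$ let
\[
S_\ell=\X_\ell^\top\X_\ell/n_\ell,\qquad
\hat\beta_\ell(\rho)=(S_\ell+\rho\I)^{-1}\X_\ell^\top Y_\ell/n_\ell,\qquad \rho\in[0,\infty].
\]
The endpoints are defined by continuity, so $\rho=0$ is the ridgeless fit and $\rho=\infty$ is the zero fit.

\begin{assumption}\label{ass}
The quantities $\eta\in(0,1]$, $L\ge0$ and $\sigma^2>0$ are fixed.
\begin{enumerate}
\item[(i)] \textbf{Covariates.} The rows of $\X_\ell$ are $\mu_\ell+\Sigma_\ell^{1/2}z_{i,\ell}$, where $\|\mu_\ell\|\le L$ and $\eta\I\preceq\Sigma_\ell\preceq\eta^{-1}\I$. The coordinates of all the $z_{i,\ell}$ are i.i.d.\ from a fixed subgaussian law with mean $0$ and variance $1$.
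\item[(ii)] \textbf{Outcomes.} $Y_\ell=\X_\ell\beta+\varepsilon_\ell$, where $\beta$ is deterministic and $\sup_n\|\beta\|<\infty$. The errors are independent of each other and of the covariates, with mean $0$ and variance $\sigma^2$.
\item[(iii)] \textbf{Test data.} The test covariate has mean $0$ and covariance $\I$, and its outcome follows a linear model with the same $\beta$.
\item[(iv)] \textbf{Asymptotics.} $p/n\to\gamma\in(0,\infty)$ and $n_\ell/n\to\pi_\ell$, where $\pi_1\ge\dots\ge\pi_K>0$. We write $\pi_0=1$ and $\gamma_\ell=\gamma/\pi_\ell$.
\end{enumerate}
\end{assumption}

\begin{remark}
The fixed-effects model of \citet{rm2026} is the case of a \emph{common covariance}, $\Sigma_1=\dots=\Sigma_K=\Sigma$. In that case we also write $\Sigma_0=\Sigma$.
\end{remark}

We work with excess prediction risks conditional on the designs. Put
\[
\hat b_\ell(\rho)=\rho(S_\ell+\rho\I)^{-1}\beta,\qquad
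\hat V_\ell(\rho)=\frac{\sigma^2}{n_\ell}\Tr\{S_\ell(S_\ell+\rho\I)^{-2}\}.
\]
For convex weights $\bw$, the risks of $\hat\beta_\ell(\rho)$ and of the ensemble $\sum_{\ell=1}^K w_\ell\hat\beta_\ell(\rho_\ell)$ are
\[
R_\ell(\rho)=\|\hat b_\ell(\rho)\|^2+\hat V_\ell(\rho),\qquad
R_{\rm ens}(\brho,\bw)=\Big\|\sum_{\ell=1}^Kw_\ell\hat b_\ell(\rho_\ell)\Big\|^2+\sum_{\ell=1}^Kw_\ell^2\hat V_\ell(\rho_\ell).
\]
Let $\rho_\ell^\star$ be any minimizer of $R_\ell$ on $[0,\infty]$. We compare
\[
\Rp=R_0(\rho_0^\star),\qquad \Ri=\min_{\bw}R_{\rm ens}(\brho^\star,\bw),\qquad \Rj=\min_{\brho,\bw}R_{\rm ens}(\brho,\bw).
\]
The second is the risk of the \emph{individually tuned} ensemble considered by \citet{rm2026}. The third is that of the \emph{jointly tuned} ensemble, and $\Rj\le\Ri$.

\subsection{Analysis of the Tuned Ensemble and Pooled Learners}

Define the second moments $\Omega_\ell=\Sigma_\ell+\mu_\ell\mu_\ell^\top$ for $\ell\ge1$ and $\Omega_0=\sum_{\ell\ge1}\pi_\ell\Omega_\ell$, and let $\ntr=p^{-1}\Tr$. In the rest of this subsection the index $\ell=0$ is allowed only under a common covariance. The equation
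\begin{equation}\label{eq:fp}
\rho m+\gamma_\ell\,\ntr\{m\Sigma_\ell(\I+m\Sigma_\ell)^{-1}\}=1,
\end{equation}
together with $m_\ell(\infty)=0$, defines a decreasing bijection $\rho\mapsto m_\ell(\rho)$ from $(0,\infty]$ onto the interval
\[
M_\ell=\big\{m\ge0:\ \gamma\,\ntr\{m\Sigma_\ell(\I+m\Sigma_\ell)^{-1}\}<\pi_\ell\big\}.
\]
We use $m$ as the tuning parameter. Set
\begin{align*}
b_\ell(m)&=(\I+m\Omega_\ell)^{-1}\beta,& q_\ell(m)&=b_\ell(m)^\top\Omega_\ell\, b_\ell(m),\\
N_\ell(m)&=\gamma\,\ntr\{m^2\Sigma_\ell(\I+m\Sigma_\ell)^{-2}\},& D_\ell(m)&=\gamma\,\ntr\{m^2\Sigma_\ell^2(\I+m\Sigma_\ell)^{-2}\}.
\end{align*}
The functions $N_\ell$ and $D_\ell$ are increasing, and $D_\ell<\pi_\ell$ on $M_\ell$. On $M_\ell$ and on $\prod_{\ell\ge1}M_\ell$, respectively, define
\begin{equation}\label{eq:r}
v_\ell=\frac{(\sigma^2+q_\ell)N_\ell}{\pi_\ell-D_\ell},\quad r_\ell=\|b_\ell\|^2+v_\ell,\qquad
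r_{\rm ens}(\mm,\bw)=\Big\|\sum_{\ell=1}^K w_\ell b_\ell(m_\ell)\Big\|^2+\sum_{\ell=1}^K w_\ell^2v_\ell(m_\ell).
\end{equation}

\begin{proposition}\label{prop:red}
Under Assumption~\ref{ass}, for each $\xi>0$ the following hold with probability tending to one.
\begin{enumerate}
\item $|\Rj-\inf r_{\rm ens}|\le\xi$, and $|R_\ell(\rho_\ell^\star)-\inf r_\ell|\le\xi$ for each $\ell$.
\item There are $m_\ell\in M_\ell$, $1\le\ell\le K$, with $r_\ell(m_\ell)\le\inf r_\ell+\xi$ and $|\Ri-\min_\bw r_{\rm ens}(\mm,\bw)|\le\xi$.
\end{enumerate}
\end{proposition}

For fixed positive penalties and a common covariance, \eqref{eq:r} is a rewriting of the fixed-effects formulas of \citet{rm2026}. We include a proof because tuning requires control of all penalties at once, including those near zero at an interpolation threshold.

\subsection{Comparison Under Arbitrary Shifts}

\begin{theorem}\label{thm:main}
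Under Assumption~\ref{ass}, there is a constant $C$ depending only on $(\eta,\gamma,\pi)$ such that parts 1 and 2 hold.
\begin{enumerate}
\item For arbitrary cluster means and covariances,
\[
\Rp\le C(1+L^{2/3})\,\Rj+\oP.
\]
\item Under a common covariance,
\[
\Rp\le(2-\pi_K+CL^{2/3})\,\Rj+\oP.
\]
\item The exponent $2/3$ is optimal, even against individual tuning. For every $(\gamma,\pi,\sigma^2)$ there are $c_1,c_2>0$ such that, for each sufficiently large $L$, some model with $\Sigma_\ell=\I$ and $\|\beta\|=1$ satisfies, with probability tending to one,
\[
\Rp\ge c_1L^{-4/3}\qquad\text{and}\qquad\Rj\le\Ri\le R_1(\rho_1^\star)\le c_2L^{-2}.
\]
\end{enumerate}
\end{theorem}

The obstacle to an upper bound is that squaring does not preserve the order of matrices. Although $\Omega_0\succeq\pi_\ell\Omega_\ell$, the norm of $(\I+m\Omega_0)^{-1}\beta$ can be much larger than that of $(\I+m\pi_\ell\Omega_\ell)^{-1}\beta$. The proof controls this excess by the terms $q_\ell$, which the ensemble already pays for in its variance. It then gives the pooled learner a penalty lighter than the ensemble's by a factor of order $L^{1/3}$.

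\subsection{Comparison Under Neutral Shifts}

We call the shift \emph{neutral} if the covariance is common and
\begin{equation}\label{eq:neutral}
\|\Omega_\ell^k\beta-\Omega_0^k\beta\|\to0\qquad\text{for all }k\ge1\text{ and }1\le\ell\le K.
\end{equation}
This holds if the means agree up to sign, since then $\Omega_\ell=\Omega_0$. It also holds if $\mu_\ell^\top\Sigma^k\beta\to0$ for all $\ell$ and all $k\ge0$, since then both vectors in \eqref{eq:neutral} equal $\Sigma^k\beta+o(1)$ by induction. Means with uniformly random directions satisfy the latter condition almost surely. These two cases cover the configurations plotted by \citet{rm2026}. Define
\[
\Lambda(\pi)=\max_{1\le j<K}\,(\pi_1+\dots+\pi_{j-1}+2\pi_j).
\]
Taking $j=K-1$ shows that $\Lambda(\pi)\ge1$.

\begin{theorem}\label{thm:neutral}
Suppose that Assumption~\ref{ass} holds and the shift is neutral.
\begin{enumerate}
\item $\Rp\le(2-\pi_K)\,\Rj+\oP$.
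\item $\Rp\le\Lambda(\pi)\,\Ri+\oP$. If $\liminf\|\beta\|>0$, then there is $c>0$ such that $\Rp\le\Lambda(\pi)\Ri-c$ with probability tending to one.
\item Both constants are optimal for every $(\gamma,\pi,\sigma^2)$. For each $\xi>0$ there are a model with $L=0$ and a constant $c>0$ such that $\Rp\ge(2-\pi_K-\xi)\Rj+c$ with probability tending to one. The same statement holds with $\Lambda(\pi)$ and $\Ri$ in place of $2-\pi_K$ and $\Rj$.
\end{enumerate}
\end{theorem}

Part 3 also shows that the constant $2-\pi_K$ in Theorem~\ref{thm:main} is optimal. Writing out the condition $\Lambda(\pi)=1$ gives the following consequence of parts 2 and 3.

\begin{corollary}\label{cor:iff}
Fix $(\gamma,\pi,\sigma^2)$. If
\begin{equation}\label{eq:bal}
\pi_j\le\pi_{j+1}+\dots+\pi_K\qquad\text{for every }j<K,
\end{equation}
then in every model with a neutral shift and $\liminf\|\beta\|>0$, tuned pooling beats the optimally weighted, individually tuned ensemble by a nonvanishing margin. If \eqref{eq:bal} fails, there is a model with no shift in which that ensemble beats tuned pooling by a nonvanishing margin.
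\end{corollary}

Condition \eqref{eq:bal} holds for any number of equal clusters, and also for proportions such as $(\frac12,\frac14,\frac14)$. For $K=2$ the sharp factors are $1+\pi_1$ under joint tuning and $2\pi_1$ under individual tuning.

\section{Extremal Examples}

This section describes the models behind the sharpness statements. Their risks are bounded in Appendix~\ref{app:sharp}.

\subsection{Nearly Parallel Means}\label{sec:ex1}

Let $\Sigma=\I$, $A=L/2\ge1$ and $\theta=A^{-2/3}$. With orthonormal $e_1,e_2$, set
\[
\mu_1=A\{e_1+(1-\pi_1)\theta e_2\},\qquad \mu_2=\dots=\mu_K=A\{e_1-\pi_1\theta e_2\},\qquad\beta=\mu_1/\|\mu_1\|.
\]
In cluster 1 the signal is the leading eigenvector of the second moment, so a heavy penalty suffices to recover it. Pooling rotates that eigenvector by an angle of order $\theta$. The pooled learner must either accept a squared bias of order $\theta^2$ or lower its penalty until the variance reaches that order.

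\subsection{A Spectrum with Many Scales}\label{sec:ex2}

Let all means be zero. Fix $\kappa\ge1$, a large integer $J$ and a small $\zeta>0$. For $j=1,\dots,J$, let $\Sigma$ have eigenvalue $2^j$ with multiplicity $\lfloor\zeta2^jp\rfloor$, and let its remaining eigenvalues equal $\zeta^2$. Let $\beta$ have squared norm $\kappa\gamma\sigma^2\zeta$ in each of the first $J$ eigenspaces and no other component.

In units of $\gamma\sigma^2\zeta$, learner $\ell$ pays about $\kappa$ for each scale it ignores and $1/\pi_\ell$ for each scale it fits. A single ridge penalty either fits or ignores all but a bounded number of scales. An average of a lightly and a heavily penalized learner shrinks every scale partially, which costs less.

\section{Discussion}

Under fixed effects, the examples exhibit two ways in which ensembling can beat pooling. The first is to mix different amounts of shrinkage. This needs no heterogeneity, and it yields at most the factor $2-\pi_K$. Tuning each learner separately rules out any gain of this kind exactly when \eqref{eq:bal} holds. The second is to exploit a cluster whose mean is aligned with the signal. This gain is unbounded, with worst case of order $L^{2/3}$. Means drawn in random directions give a neutral shift, which is consistent with the finding of \citet{rm2026} that cluster geometry had no visible effect in their simulations.

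\paragraph{Limitations and future work.}
The results concern oracle tuning, convex weights and an isotropic test distribution, with $K$ and $L$ fixed as $n$ grows. We do not treat data-driven selection, or weights summing to more than one as in \citet{dobriban2020}. We identify the order $L^{2/3}$ but not its leading constant. The models of Section~\ref{sec:ex2} approach the sharp constants only as their condition number grows, so the best constant for a given condition number remains open.

\begin{thebibliography}{99}
\bibitem[Ali et al.(2019)]{ali2019} A.~Ali, J.~Z. Kolter and R.~J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.
\bibitem[Bai and Silverstein(2010)]{bai2010} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem[Bai and Yin(1993)]{baiyin} Z.~D. Bai and Y.~Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability}, 21:1275--1294, 1993.
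\bibitem[Dhillon et al.(2013)]{dhillon2013} P.~S. Dhillon, D.~P. Foster, S.~M. Kakade and L.~H. Ungar. A risk comparison of ordinary least squares vs ridge regression. \emph{JMLR}, 14, 2013.
\bibitem[Dobriban and Sheng(2020)]{dobriban2020} E.~Dobriban and Y.~Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. \emph{JMLR}, 21, 2020.
\bibitem[Dobriban and Wager(2018)]{dobriban2018} E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Annals of Statistics}, 46:247--279, 2018.
\bibitem[Du et al.(2023)]{du2023} J.-H. Du, P.~Patil and A.~K. Kuchibhotla. Subsample ridge ensembles: Equivalences and generalized cross-validation. arXiv:2304.13016, 2023.
\bibitem[Guan et al.(2019)]{guan2019} Z.~Guan, G.~Parmigiani and P.~Patil. Merging versus ensembling in multi-study prediction: Theoretical insight from random effects. arXiv:1905.07382, 2019.
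\bibitem[Hastie et al.(2022)]{hastie2022} T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50:949--986, 2022.
\bibitem[Koriyama et al.(2024)]{koriyama2024} T.~Koriyama, P.~Patil, J.-H. Du, K.~Tan and P.~C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.
\bibitem[Louart(2021)]{louart2021} C.~Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, 2021.
\bibitem[Patil and Du(2023)]{patildu2023} P.~Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.
\bibitem[Patil et al.(2023)]{patil2023} P.~Patil, J.-H. Du and A.~K. Kuchibhotla. Bagging in overparameterized learning: Risk characterization and risk monotonization. \emph{JMLR}, 24, 2023.
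\bibitem[Patil and Parmigiani(2018)]{patil2018} P.~Patil and G.~Parmigiani. Training replicable predictors in multiple studies. \emph{PNAS}, 115:2578--2583, 2018.
\bibitem[Ramchandran and Mukherjee(2026)]{rm2026} M.~Ramchandran and R.~Mukherjee. Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641, 2026.
\bibitem[Song et al.(2024)]{song2024} Y.~Song, K.~Gu, S.~Bhattacharya and P.~Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944, 2024.
\bibitem[Wu et al.(2026)]{wu2026} D.~Wu, L.~Chen, T.~Misiakiewicz and M.~Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

Throughout, $H=\eta^{-1}+L^2\ge1$, so that $\eta\I\preceq\Omega_\ell\preceq H\I$ for all $\ell\ge0$.

\subsection{Background Results}

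We use the theorem of \citet{baiyin}. If $\Z\in\mathbb R^{n\times p}$ has i.i.d.\ standardized entries with a finite fourth moment and $p/n\to\gamma$, then the largest and smallest of the $\min(n,p)$ singular values of $\Z/\sqrt n$ converge in probability to $1+\sqrt\gamma$ and $|1-\sqrt\gamma|$. In particular, $\|S_\ell\|=O_{\mathbb P}(1)$.

The next lemma is a standard leave-one-out calculation \citep[see][]{bai2010,louart2021}. It also applies to a single cluster, by taking $K=1$.

\begin{lemma}\label{lem:res}
Fix $\rho>0$. Let $G=(S_0+\rho\I)^{-1}$, $\delta_\ell=\E\Tr(\Sigma_\ell G)/n$, $\bar\Omega=\sum_{\ell\ge1}\pi_\ell\Omega_\ell/(1+\delta_\ell)$ and $\bar G=(\bar\Omega+\rho\I)^{-1}$. Then
\[
\sup_{\|a\|,\|a'\|\le1}\E|a^\top(G-\bar G)a'|^2\to0,\qquad \frac1n\Tr(S_0G)=\sum_{\ell\ge1}\frac{\pi_\ell\delta_\ell}{1+\delta_\ell}+\oP.
\]
\end{lemma}

\begin{proof}
Let $x_i$ be row $i$ and $\ell(i)$ its cluster. Let $G_i$ be the resolvent with $x_i$ removed, and put $d_i=x_i^\top G_ix_i/n\ge0$. The Sherman--Morrison formula gives
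\[
G-G_i=-\frac{G_ix_ix_i^\top G_i}{n(1+d_i)},\qquad Gx_i=\frac{G_ix_i}{1+d_i}.
\]
The means are bounded, so $\E(a^\top x_i)^4=O(\|a\|^4)$. Hence $a^\top(G-G_i)a'=O(1/n)$ in $L^2$. Also $|\Tr\Sigma_\ell(G-G_i)|\le1/(\eta\rho)$. By the Efron--Stein inequality, $a^\top Ga'$ and $\Tr(\Sigma_\ell G)/n$ have variance $O(1/n)$.

Conditionally on $G_i$, the variable $d_i$ has mean $\Tr(\Sigma_{\ell(i)}G_i)/n+O(1/n)$ and variance $O(1/n)$. Thus $d_i-\delta_{\ell(i)}=O(n^{-1/2})$ in $L^2$. Since $\Tr(S_0G)=\sum_id_i/(1+d_i)$, the second claim follows.

For the first claim, put $y=\bar Ga'$. By Cauchy--Schwarz,
\[
\E\,a^\top GS_0y=\frac1n\sum_i\E\frac{a^\top G_ix_i\,x_i^\top y}{1+d_i}
=\frac1n\sum_i\frac{\E\,a^\top G_i\Omega_{\ell(i)}y}{1+\delta_{\ell(i)}}+o(1)
=\E\,a^\top G\bar\Omega y+o(1),
\]
uniformly in $a,a'$. As $G-\bar G=G(\bar\Omega-S_0)\bar G$, the mean of $a^\top(G-\bar G)a'$ tends to zero uniformly. Its variance does too.
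\end{proof}

Averaging over a basis shows that $\ntr\{F(G-\bar G)\}\to0$ in $L^2$ for deterministic $F$ of bounded operator norm.

\subsection{Proof of Proposition~\ref{prop:red}}

\paragraph{Penalties bounded away from zero.}
Fix $\ell$ and $\rho\in(0,\infty)$. We drop the index $\ell$ except on $\gamma_\ell,\pi_\ell,n_\ell$, and write $G=(S+\rho\I)^{-1}$. The sample in question has one covariance, so Lemma~\ref{lem:res} involves a single $\delta$. It gives $\rho\bar G=(\I+\tilde m\Omega)^{-1}$ with $\tilde m=1/\{\rho(1+\delta)\}$. Since $\Omega-\Sigma$ has rank at most $K$,
\[
1=\rho\tilde m+\rho\tilde m\delta=\rho\tilde m+\gamma_\ell\,\ntr\{\tilde m\Sigma(\I+\tilde m\Sigma)^{-1}\}+o(1).
\]
The left side of \eqref{eq:fp} has slope at least $\rho$ in $m$, so $\tilde m=m+o(1)$, where $m=m(\rho)$. Therefore
\begin{equation}\label{eq:first}
\sup_{\|a\|\le1}\E|a^\top\{\hat b(\rho)-b(m)\}|^2\to0,\quad
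\beta^\top G\beta=\frac{\beta^\top b(m)}\rho+\oP,\quad
\frac{\Tr(SG)}{n_\ell}=1-\rho m+\oP.
\end{equation}
Equation \eqref{eq:fp} and its derivative in $\rho$ give
\begin{equation}\label{eq:der}
m'=-\frac{m^2}{1-D/\pi_\ell},\qquad m+\rho m'=\frac N{\pi_\ell-D},\qquad 1-\frac D{\pi_\ell}\ge\rho m\ge\frac{\rho}{\rho+\gamma_\ell/\eta}.
\end{equation}
In the last two relations of \eqref{eq:first}, the random function and its deterministic approximation have second derivatives in $\rho$ that are locally bounded, uniformly in $n$. Taking difference quotients, we may therefore differentiate these relations. Using $\beta^\top b=\|b\|^2+mq$ and $d(\beta^\top b)/dm=-q$, we get
\[
\|\hat b\|^2=\rho^2\beta^\top G^2\beta=\|b\|^2+(m+\rho m')q+\oP,\qquad\hat V=\sigma^2(m+\rho m')+\oP.
\]
Hence $R_\ell(\rho)=r_\ell(m)+\oP$. Distinct clusters $j,\ell\ge1$ are independent and $\|\hat b_j\|\le\|\beta\|$. Two applications of \eqref{eq:first}, the first conditional on cluster $j$, give $\hat b_j^\top\hat b_\ell=b_j^\top b_\ell+\oP$. Hence also $R_{\rm ens}=r_{\rm ens}+\oP$.

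For fixed $\epsilon>0$, both approximations are uniform over the weights and over penalties in $[\epsilon,\infty]$. Indeed, all terms are Lipschitz in $\bw$ and in $1/\rho_\ell\in[0,1/\epsilon]$, with constants $O_{\mathbb P}(1)$. This follows from $\|S_\ell\|=O_{\mathbb P}(1)$ for the random terms and from \eqref{eq:der} for the deterministic ones.

\paragraph{Small penalties.}
We claim that for each $\xi'>0$ there is $\epsilon>0$ with the following property. Replacing any $\rho<\epsilon$ by $\epsilon$ moves $b$ by at most $\xi'$ and raises $v$ by at most $\xi'$. With probability tending to one, the same holds for $\hat b$ and $\hat V$, simultaneously for all $\rho\in[0,\epsilon)$. The statement about $\hat V$ is immediate, since $\hat V$ decreases in $\rho$.

\emph{Case $\gamma_\ell\le1$.} Let $m_\epsilon=m(\epsilon)$. Equation \eqref{eq:fp} gives $\epsilon m_\epsilon\ge(1+m_\epsilon/\eta)^{-1}$, so $m_\epsilon\to\infty$ as $\epsilon\to0$, uniformly in $n$. Put $\omega=\beta^\top b(m_\epsilon)\le\|\beta\|^2/(1+\eta m_\epsilon)$. By the spectral theorem,
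\[
\|b(m_\epsilon)-b(m(\rho))\|^2\le\omega,\qquad\|\hat b(\epsilon)-\hat b(\rho)\|^2\le\beta^\top\hat b(\epsilon)=\omega+\oP.
\]
The function $N/(\pi_\ell-D)$ is increasing, and it is at most $m$ by \eqref{eq:der}. Thus $v$ rises by at most $m_\epsilon q(m_\epsilon)\le\omega$. This proves the claim.

\emph{Case $\gamma_\ell>1$.} The definition of $M_\ell$ gives
\begin{equation}\label{eq:mbar}
m<\bar m:=\frac1{\eta(\gamma_\ell-1)}\qquad\text{and}\qquad\frac{D(m)}{\pi_\ell}\le\frac{\bar m}{\eta+\bar m}<1\qquad\text{for }m\in M_\ell.
\end{equation}
By \eqref{eq:der}, $b$ and $v$ are then Lipschitz in $\rho\in(0,\infty)$, uniformly in $n$. For $\hat b$ it suffices to show that the nonzero eigenvalues of $S$ exceed some $c>0$ with probability tending to one, since then $\|\hat b(\epsilon)-\hat b(\rho)\|\le\epsilon\|\beta\|/c$.

Let $\Z$ be the matrix of standardized rows and $\Pi$ the projection onto its row space. Let the columns of $O$ be an orthonormal basis for the span of the vectors $\Sigma^{-1/2}\mu_j$, where $j$ ranges over the clusters in the sample. Then
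\[
\X\X^\top\succeq\eta\,\Z(\I-OO^\top)\Z^\top\succeq\eta\,(1-\|O^\top\Pi O\|)\,\Z\Z^\top.
\]
Put $S_Z=\Z^\top\Z/n_\ell$. By the Bai--Yin theorem, $\|\Pi-S_Z(S_Z+s\I)^{-1}\|\le s/(\sqrt{\gamma_\ell}-1)^2+\oP$ for each $s>0$. The first relation in \eqref{eq:first}, for identity covariance and zero mean, gives
\[
O^\top S_Z(S_Z+s\I)^{-1}O=\frac{m_Z}{1+m_Z}\I+\oP,
\]
where $m_Z$ solves \eqref{eq:fp} in that model at $\rho=s$, so that $m_Z/(1+m_Z)<1/\gamma_\ell$. Letting $s\to0$ yields $\|O^\top\Pi O\|\le1/\gamma_\ell+\oP$. The Bai--Yin theorem now bounds $\X\X^\top/n_\ell$ from below, and the claim follows.

\paragraph{Conclusion.}
All bias vectors have norm at most $\|\beta\|$. By the claim, restricting the penalties to $[\epsilon,\infty]$ changes each infimum in part 1, random or deterministic, by $O(\xi')$. The uniform approximation then proves part 1.

For part 2, let $\tilde\rho_\ell=\max(\rho_\ell^\star,\epsilon)$ and $m_\ell=m_\ell(\tilde\rho_\ell)$. The claim gives $R_\ell(\tilde\rho_\ell)\le R_\ell(\rho_\ell^\star)+O(\xi')$, so $r_\ell(m_\ell)\le\inf r_\ell+O(\xi')$ with probability tending to one. Optimality of $\rho_\ell^\star$ gives $0\le\hat V_\ell(\rho^\star_\ell)-\hat V_\ell(\tilde\rho_\ell)\le2\|\beta\|\xi'$. Hence, uniformly in $\bw$,
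\[
R_{\rm ens}(\brho^\star,\bw)=R_{\rm ens}(\tilde\brho,\bw)+O(\xi')=r_{\rm ens}(\mm,\bw)+O(\xi')+\oP.
\]
Taking $\xi'$ small finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:neutral}, Parts 1 and 2}

We first treat the formulas \eqref{eq:r} when all the second moments are equal.

\begin{lemma}\label{lem:hom}
Suppose that, in \eqref{eq:r}, $\Sigma_\ell=\Sigma$ and $\Omega_\ell=\Omega\succ0$ for all $\ell\ge0$. Given $\mm$ and $\bw$, put
\[
\tilde r=r_{\rm ens}(\mm,\bw)-\sum_{\ell=1}^Kw_\ell^2\Big\{v_\ell(m_\ell)-\frac{v_0(m_\ell)}{\pi_\ell}\Big\}.
\]
Then $\tilde r\le r_{\rm ens}(\mm,\bw)$, and:
\begin{enumerate}
\item $\inf r_0\le(2-\pi_K)\tilde r$.
\item If $r_\ell(m_\ell)\le\inf r_\ell+\xi$ for all $\ell\ge1$, then $\inf r_0\le\Lambda(\pi)\tilde r+C\xi$, where $C$ depends only on $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $b,q,N,D$ do not depend on $\ell$. Let $B(m)=\|b(m)\|^2$, which is nonincreasing. If $\pi_k>\pi_\ell$, with $k=0$ allowed, then $M_\ell\subset M_k$, and on $M_\ell$
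\begin{equation}\label{eq:g}
v_\ell=g\,v_k,\qquad\text{where }g=\frac{\pi_k-D}{\pi_\ell-D}\ \text{ is increasing and at least }\frac{\pi_k}{\pi_\ell}.
\end{equation}
The case $k=0$ shows that $\tilde r\le r_{\rm ens}$.

\emph{A summation by parts.} List the clusters as $(1),\dots,(K)$ so that $m_{(1)}\ge\dots\ge m_{(K)}$. Put
\[
B_j=B(m_{(j)}),\qquad V_j=v_0(m_{(j)}),\qquad W_j=\sum_{i\le j}w_{(i)},\qquad P_j=\sum_{i\le j}\pi_{(i)}.
\]
In an eigenbasis of $\Omega$ one sees that $b(m)^\top b(m')\ge B(\max(m,m'))$. Therefore
\[
\Big\|\sum_\ell w_\ell b(m_\ell)\Big\|^2\ge\sum_{i,j}w_{(i)}w_{(j)}B_{\min(i,j)}=B_1+\sum_{j<K}(B_{j+1}-B_j)(1-W_j)^2.
\]
Let $U_1\ge\dots\ge U_K\ge0$ satisfy $U_j\le V_j$. Cauchy--Schwarz gives $\sum_{i\le j}w_{(i)}^2/\pi_{(i)}\ge W_j^2/P_j$, so
\[
\sum_j\frac{w_{(j)}^2V_j}{\pi_{(j)}}\ge U_K+\sum_{j<K}(U_j-U_{j+1})\frac{W_j^2}{P_j}.
\]
Suppose also that, for some $\alpha_j>0$ and $\xi'\ge0$,
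\begin{equation}\label{eq:inc}
U_j-U_{j+1}\le\alpha_j(B_{j+1}-B_j+\xi')\qquad(j<K).
\end{equation}
Adding the two bounds and using $(1-W)^2/\alpha+W^2/P\ge1/(\alpha+P)$, we obtain
\begin{equation}\label{eq:abel}
\tilde r+K\xi'\ge B_1+U_K+\sum_{j<K}\frac{U_j-U_{j+1}}{\alpha_j+P_j}\ge\frac{B_1+U_1}{\max\{1,\ \max_{j<K}(\alpha_j+P_j)\}}.
\end{equation}

\emph{Part 1.} Take $U_j=(\inf r_0-B_j)_+$. It is at most $V_j$ because $B_j+V_j=r_0(m_{(j)})$. Condition \eqref{eq:inc} holds with $\alpha_j=1$ and $\xi'=0$. Since $P_j\le1-\pi_K$ for $j<K$ and $B_1+U_1\ge\inf r_0$, the claim follows from \eqref{eq:abel}.

\emph{Part 2.} Let $\pi_k>\pi_\ell$ and $0\le m\le m_\ell$. By \eqref{eq:g} and the near-optimality of $m_\ell$,
\[
g(m_\ell)\{v_k(m_\ell)-v_k(m)\}\le v_\ell(m_\ell)-v_\ell(m)\le B(m)-B(m_\ell)+\xi.
\]
The right side is nonnegative, so
\begin{equation}\label{eq:pref}
v_k(m_\ell)-v_k(m)\le\frac{\pi_\ell}{\pi_k}\{B(m)-B(m_\ell)+\xi\}.
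\end{equation}
Suppose in addition that $k\ge1$ and $m_k\le m_\ell$, and let $\Delta=B(m_k)-B(m_\ell)$. At $m=m_k$, the left side of \eqref{eq:pref} is at least $\Delta-\xi$, by the near-optimality of $m_k$. Thus
\begin{equation}\label{eq:inv}
\pi_k>\pi_\ell\ \text{ and }\ m_k\le m_\ell\quad\Longrightarrow\quad B(m_k)-B(m_\ell)\le\frac{\pi_k+\pi_\ell}{\pi_k-\pi_\ell}\,\xi.
\end{equation}

Now take $U_j=\min_{i\le j}V_i$. Given $j<K$, let $i$ be the largest index in $\{1,\dots,j\}$ that minimizes $\pi_{(i)}$. The smallest of any $j$ proportions is at most $\pi_j$, so $\pi_{(i)}\le\pi_j$. Either $i=j$, or $\pi_{(i)}<\pi_{(j)}$ and \eqref{eq:inv} applies. In both cases $B_j-B_i\le C\xi$. Using \eqref{eq:pref} with $k=0$, $\ell=(i)$ and $m=m_{(j+1)}$, we get
\[
U_j-U_{j+1}\le(V_i-V_{j+1})_+\le\pi_{(i)}(B_{j+1}-B_i+\xi)\le\pi_j\{B_{j+1}-B_j+(C+1)\xi\}.
\]
This is \eqref{eq:inc} with $\alpha_j=\pi_j$. Since $P_j\le\pi_1+\dots+\pi_j$, the denominator in \eqref{eq:abel} is at most $\Lambda(\pi)$. The numerator is $r_0(m_{(1)})\ge\inf r_0$.
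\end{proof}

\paragraph{Reduction of a neutral shift to the lemma.}
The functions $x\mapsto(1+mx)^{-1}$ and $x\mapsto mx(1+mx)^{-2}$, for $m\ge0$, form a relatively compact subset of $C[\eta,H]$. To any given accuracy they are therefore approximated by finitely many polynomials. Hence \eqref{eq:neutral} implies
\[
\sup_{m\ge0}\|b_\ell(m)-b_0(m)\|\to0,\qquad\sup_{m\ge0}m\,|q_\ell(m)-q_0(m)|\to0.
\]
Recall that $N/(\pi_\ell-D)\le m$. Replacing every $\Omega_\ell$ by $\Omega_0$ thus changes $r_\ell$ and $r_{\rm ens}$ by $o(1)$, uniformly in their arguments. Lemma~\ref{lem:hom} and Proposition~\ref{prop:red} now give part 1 and the first statement of part 2.

\paragraph{The strict margin.}
Suppose $\liminf\|\beta\|>0$. For small $m$ we have $r_\ell(m)\le\|\beta\|^2/(1+\eta m)^2+O(m^2)$, so $\inf r_\ell\le\|\beta\|^2-c'$ for some $c'>0$ and all large $n$. Also $r_\ell(m)\ge\|\beta\|^2(1-2Hm)$. Hence, for $\xi<c'/2$, the near-minimizers $m_\ell$ are bounded below by a positive constant that does not depend on $\xi$. So are $N(m_\ell)$ and $D(m_\ell)$. In the setting of Lemma~\ref{lem:hom},
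\[
v_\ell-\frac{v_0}{\pi_\ell}=\frac{(1-\pi_\ell)D\,v_0}{\pi_\ell(\pi_\ell-D)}\ge(1-\pi_1)\sigma^2ND.
\]
Since $\sum_\ell w_\ell^2\ge1/K$, the gap $r_{\rm ens}-\tilde r$ is bounded below, uniformly in $\bw$ and $\xi$. Taking $\xi$ small proves the second statement of part 2.\qed

\subsection{Proof of Theorem~\ref{thm:main}, Parts 1 and 2}

In this subsection $c,C>0$ depend only on $(\eta,\gamma,\pi)$ and may change from line to line. For $u\in[0,1]$ define
\[
\|x\|_u^2=x^\top(\I+u\Omega_0)^{-1}x,\qquad F(u)=\|\beta\|_u^2+\sigma^2u^2.
\]

\paragraph{Two upper bounds for the pooled learner.}
We first show that
\begin{align}
\Rp&\le C\inf_{u\in[0,1]}F(u)+\oP,\label{eq:p1}\\
\Rp&\le C\sigma^2+\oP\qquad\text{if }\gamma<1.\label{eq:p2}
\end{align}
Use the notation of Lemma~\ref{lem:res}. For $\rho=1/u\ge1$ we have $\delta_\ell\le p/(n\eta)$, so $\bar\Omega\succeq c\,\Omega_0$. Consequently
\[
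\|\hat b_0(\rho)\|^2\le\rho\beta^\top G\beta\le C\|\beta\|_u^2+\oP,\qquad
\hat V_0(\rho)\le\sigma^2u^2\frac{\Tr S_0}n\le C\sigma^2u^2+\oP.
\]
In the last step the means contribute only $\oP$ to $\Tr S_0/n$. The functions $F$ are Lipschitz uniformly in $n$, so applying these bounds on a fine finite grid proves \eqref{eq:p1}.

If $\gamma<1$, fix any $\rho>0$. Lemma~\ref{lem:res} and $\Tr(S_0G)\le p$ give $\min_\ell\delta_\ell\le\gamma/(1-\gamma)+o(1)$. Hence $\bar G\preceq C\I$ for large $n$, with $C$ independent of $\rho$. It follows that
\[
R_0(\rho)\le\rho\beta^\top G\beta+\sigma^2\Tr G/n\le C\rho\|\beta\|^2+C\sigma^2+\oP.
\]
Letting $\rho\to0$ proves \eqref{eq:p2}.

\paragraph{A lower bound for an arbitrary ensemble.}
Fix $\mm$ and $\bw$. Write $r=r_{\rm ens}(\mm,\bw)$, $b_\ell=b_\ell(m_\ell)$ and $q_\ell=q_\ell(m_\ell)$. By \eqref{eq:p1}, \eqref{eq:p2} and Proposition~\ref{prop:red}, part 1 follows once we show that
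\begin{equation}\label{eq:alt}
\text{either}\quad\inf_{u\in[0,1]}F(u)\le CH^{1/3}r,\qquad\text{or}\quad\gamma<1\text{ and }\sigma^2\le Cr.
\end{equation}
Set
\[
t_\ell=\frac{m_\ell}{1+m_\ell},\qquad t=\sum_\ell w_\ell t_\ell,\qquad\bar b=\sum_\ell w_\ell b_\ell,\qquad\bar q=\sum_\ell w_\ell^2t_\ell^2q_\ell.
\]
The bounds on $\Sigma_\ell$ give $N_\ell(m_\ell)\ge\gamma\eta^3t_\ell^2$. Together with $\sum_\ell w_\ell^2t_\ell^2\ge t^2/K$, this yields
\begin{equation}\label{eq:low}
\|\bar b\|^2\le r,\qquad\sigma^2t^2\le Cr,\qquad\bar q\le Cr.
\end{equation}
If $t=0$, then $r=\|\beta\|^2=F(0)$. If $\gamma<1$ and $t>1/2$, the second alternative in \eqref{eq:alt} holds. If $\gamma\ge1$, then $\gamma_\ell>1$ for all $\ell\ge1$, and \eqref{eq:mbar} gives $t\le1-c$. We may therefore assume $0<t\le1-c$.

\paragraph{A second bound on $\bar q$.}
Let $T=\sum_\ell w_\ell(\I+m_\ell\Omega_\ell)^{-1}$, so that $\bar b=T\beta$. The function $s\mapsto(1-s)/\{1+s(H-1)\}$ is convex on $[0,1]$ and equals $1/(1+m_\ell H)$ at $s=t_\ell$. Jensen's inequality gives $T\succeq\frac{1-t}{1+tH}\I$. Moreover, $w_\ell t_\ell\le t$ and $t_\ell q_\ell\le m_\ell q_\ell\le\beta^\top b_\ell$. Thus
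\[
\bar q\le t\,\beta^\top T\beta=t\,\bar b^\top T^{-1}\bar b\le Ct(1+tH)\,r.
\]
Combining this with \eqref{eq:low}, and using $\min(1,t+t^2H)\le t+t\sqrt H\le2t\sqrt H$, we get
\begin{equation}\label{eq:q}
\bar q\le C\min(1,t\sqrt H)\,r.
\end{equation}

\paragraph{Choice of the pooled penalty.}
Multiply the identity $\beta=b_\ell+m_\ell\Omega_\ell b_\ell$ by $w_\ell(1-t_\ell)$ and sum over $\ell$:
\[
(1-t)\beta=\bar b+\sum_\ell w_\ell t_\ell(\Omega_\ell-\I)b_\ell.
\]
For $u\in(0,1]$ we have $(\I+u\Omega_0)^{-1}\preceq(u\pi_\ell\Omega_\ell)^{-1}$. Also $|x-1|\le x/\eta$ for $x\ge\eta$. Hence $\|(\Omega_\ell-\I)b_\ell\|_u^2\le q_\ell/(\eta^2\pi_\ell u)$. The triangle inequality now gives $\|\beta\|_u^2\le C(r+\bar q/u)$. By \eqref{eq:low} and \eqref{eq:q},
\[
F(u)\le Cr\Big\{1+\frac{\min(1,t\sqrt H)}u+\frac{u^2}{t^2}\Big\}.
\]
Take $u=\min(1,tH^{1/6})$. If $tH^{1/6}\le1$, the expression in braces is at most $1+2H^{1/3}$. Otherwise it is at most $2+t^{-2}\le2+H^{1/3}$. This proves \eqref{eq:alt}. Since $H^{1/3}\le C(1+L^{2/3})$, part 1 follows.

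\paragraph{Common covariance.}
Part 2 follows from part 1 when $L\ge c$, so suppose that $L$ is small. Mark with a superscript $\circ$ the formulas \eqref{eq:r} with every $\Omega_\ell$ replaced by $\Sigma$. For $\ell\ge0$,
\[
b_\ell(m)-b^\circ(m)=-m(\I+m\Omega_\ell)^{-1}(\Omega_\ell-\Sigma)\,b^\circ(m),
\]
and the right side has norm at most $L^2\|b^\circ(m)\|/\eta$. Since $q^\circ\ge\eta\|b^\circ\|^2$, it follows that $|q_\ell-q^\circ|\le CL^2q^\circ$. The vectors $b^\circ(m_\ell)$ have nonnegative inner products, so
\[
\sum_\ell w_\ell\|b^\circ(m_\ell)\|\le\sqrt K\,\Big\|\sum_\ell w_\ell b^\circ(m_\ell)\Big\|.
\]
Consequently $r_0\le(1+CL^2)r_0^\circ$ and $r_{\rm ens}\ge(1-CL^2)r_{\rm ens}^\circ$ at all arguments. For sufficiently small $L$, Lemma~\ref{lem:hom} gives $\inf r_0\le(2-\pi_K+CL^2)\inf r_{\rm ens}$. Proposition~\ref{prop:red} and $L^2\le L^{2/3}$ finish the proof.\qed

\subsection{Proof of the Sharpness Statements}\label{app:sharp}

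\paragraph{Theorem~\ref{thm:main}, part 3.}
Take the model of Section~\ref{sec:ex1} with $A\ge\max(1,2\gamma_1)$. The means have norm at most $\sqrt2A\le L$, and
\[
\Omega_0=\I+A^2e_1e_1^\top+\pi_1(1-\pi_1)A^2\theta^2e_2e_2^\top.
\]
Since $A^2\theta^2=1/\theta$, the vector $e_2$ is an eigenvector of $\Omega_0$ with eigenvalue at most $2/\theta$. Also $(e_2^\top\beta)^2\ge(1-\pi_1)^2\theta^2/2$. If $m\le\theta$, then $\|b_0(m)\|^2\ge(1-\pi_1)^2\theta^2/18$. If $m>\theta$, then $v_0(m)\ge\sigma^2\gamma m^2/(1+m)^2\ge\sigma^2\gamma\theta^2/4$. Thus
\[
\inf r_0\ge\min\Big\{\frac{(1-\pi_1)^2}{18},\frac{\sigma^2\gamma}4\Big\}A^{-4/3}.
\]
For cluster 1, take $m=1/A$. Then $m\in M_1$, $D_1(m)\le\pi_1/2$ and $N_1(m)\le\gamma/A^2$. The vector $\beta$ is an eigenvector of $\Omega_1$ with eigenvalue at least $A^2$, so $\|b_1(m)\|^2\le A^{-2}$ and $q_1(m)\le1$. Thus
\[
\inf r_1\le\{1+2\gamma_1(\sigma^2+1)\}A^{-2}.
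\]
Proposition~\ref{prop:red} transfers both bounds to the tuned risks. Putting all the weight on cluster 1 shows that $\Ri\le R_1(\rho_1^\star)$.\qed

\paragraph{Theorem~\ref{thm:neutral}, part 3.}
Take the model of Section~\ref{sec:ex2}, and measure $B=\|b\|^2$, $v_\ell$ and all risks in units of $\gamma\sigma^2\zeta$. We choose $\kappa$ first, then $J$, then $\zeta$, and finally let $n\to\infty$. The resulting model satisfies Assumption~\ref{ass} for a fixed $\eta>0$. The constants in $O(\cdot)$ below depend only on $\kappa$ and $\pi$.

Let $\varphi_j=2^jm/(1+2^jm)$ and $\Phi(m)=\sum_{j=1}^J\varphi_j\in[0,J]$. We have $B(m)=\kappa\sum_j(1-\varphi_j)^2$. Keeping only the first $J$ eigenspaces in $N$ gives $v_\ell(m)\ge(1-o(1))\sum_j\varphi_j^2/\pi_\ell$, uniformly on $M_\ell$. Since
\[
\sum_j\varphi_j(1-\varphi_j)\le\sum_j\min\{2^jm,(2^jm)^{-1}\}\le4,
\]
we obtain, for large $n$, all $\ell\ge0$ and all $m\in M_\ell$,
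\begin{equation}\label{eq:ex}
B(m)=\kappa\{J-\Phi(m)\}+O(1),\qquad v_\ell(m)\ge\frac{\Phi(m)}{\pi_\ell}-O(1).
\end{equation}
As $\kappa\ge1$, this gives $\inf r_0\ge J-O(1)$.

At $m=0$ we have $B=\kappa J$ and $v_\ell=0$. At $m=1$, the unscaled quantities $\ntr\{\Sigma(\I+\Sigma)^{-1}\}$, $D$ and $q$ all tend to zero with $\zeta$, and the eigenvalue $\zeta^2$ contributes at most $\gamma\zeta^2$ to $N$. For small $\zeta$ we therefore have
\begin{equation}\label{eq:one}
1\in M_\ell,\qquad B(1)=O(1),\qquad v_\ell(1)\le J/\pi_\ell+1.
\end{equation}

\emph{Joint tuning.} Let $\kappa=1$. Take $m_\ell=1$ and $w_\ell=\pi_\ell/(2-\pi_K)$ for $\ell<K$, and take $m_K=0$ and $w_K=1/(2-\pi_K)$. Then
\[
r_{\rm ens}\le J\Big(w_K^2+\sum_{\ell<K}\frac{w_\ell^2}{\pi_\ell}\Big)+O(\sqrt J)=\frac J{2-\pi_K}+O(\sqrt J).
\]
Taking $J$ large and applying Proposition~\ref{prop:red} proves the claim for $\Rj$.

\emph{Individual tuning.} If $\Lambda(\pi)=1$, let $k=K$ and choose $1/\kappa\in(0,\pi_K)$. If $\Lambda(\pi)>1$, let $k<K$ attain the maximum that defines it. In this case $\pi_{k+1}<\pi_k$. Indeed, equality would give a larger value at $k+1$ if $k<K-1$, and would give $\Lambda(\pi)=1$ if $k=K-1$. Choose $1/\kappa\in(\pi_{k+1},\pi_k)$.

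Let $m_\ell$ be any point with $r_\ell(m_\ell)\le\inf r_\ell+1$. By \eqref{eq:ex}, and by comparison with $m=0$ and $m=1$ through \eqref{eq:one},
\[
\kappa J+(1/\pi_\ell-\kappa)\Phi(m_\ell)-O(1)\le r_\ell(m_\ell)\le J\min(\kappa,1/\pi_\ell)+O(1).
\]
For $\ell\le k$ this forces $\Phi(m_\ell)=J-O(1)$, so $B(m_\ell)=O(1)$ and $v_\ell(m_\ell)\le J/\pi_\ell+O(1)$. For $\ell>k$ it forces $\Phi(m_\ell)=O(1)$, so $B(m_\ell)=\kappa J+O(1)$ and $v_\ell(m_\ell)=O(1)$.

If $k=K$, the weights $w_\ell=\pi_\ell$ give $r_{\rm ens}\le J+O(1)$. If $k<K$, put $P=\pi_1+\dots+\pi_k+1/\kappa$. Take $w_\ell=\pi_\ell/P$ for $\ell\le k$, $w_K=1/(\kappa P)$, and all other weights zero. Then
\[
r_{\rm ens}\le J\Big(\kappa w_K^2+\sum_{\ell\le k}\frac{w_\ell^2}{\pi_\ell}\Big)+O(\sqrt J)=\frac JP+O(\sqrt J),
\]
and $P\to\Lambda(\pi)$ as $1/\kappa\uparrow\pi_k$. These bounds hold for every choice of near-minimizers, in particular for those in part 2 of Proposition~\ref{prop:red}. Taking $1/\kappa$ close to $\pi_k$ and then $J$ large proves the claim for $\Ri$.\qed

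\end{document}
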